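# The worst-case loss of naive mean field image restoration on graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restoration of binary images from Gaussian noise, without a parity check code. The prior is an Ising model with couplings $O(1/d)$ and bounded local fields, such as a model on a graph of degree $d$ in mean field scaling. At any fixed temperature and noise level, we prove that the global optimum of the naive mean field free energy loses only $O(d^{-2})$ in overlap against the MPM (maximizer of the posterior marginals) estimate. This holds uniformly in the graph and the image size. The exponent cannot be improved: for a prior made of two infinite range blocks, every solution of the naive mean field equation loses at least order $d^{-2}$, for any data-independent hyper-parameters shared by the blocks. For ferromagnetic priors, a clipped synchronous iteration attains this rate in $O(\log d)$ sweeps. For weak signals, the worst-case loss of the global optimum tends to zero when the signal-to-noise ratio is much larger than $(\log d)/d$. Below a small multiple of this value, the optimum can be almost the negative of the original image.

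## I. Introduction

Bayesian image restoration combines a prior for the original image with a model of the noise [1]. If quality is measured by the overlap with the original, the best decoder is the MPM estimate, which takes the sign of each posterior mean [2, 3]. Posterior means are expensive to sample, so they are often replaced by a solution of the naive mean field equation (NMFE) [4].

Shouno, Wada and Okada [5] asked what this replacement costs. For the infinite range prior without a parity check code, their replica calculation shows that it costs nothing in the limit of large images. For a nearest neighbor prior with bit flips, their simulation shows a clear loss, with overlap $0.837$ against $0.879$. They attribute the loss to neglected fluctuations. This leaves open how far the equivalence extends beyond the infinite range prior, and how accurate it can be.

Earlier rigorous work does not answer these questions. The naive free energy is accurate for general models of large degree [6–9], but this does not locate the marginals when phases compete. Deb and Mukherjee [10] treat the magnetization at all temperatures, for nearly regular graphs in a uniform field. The closest results for non-uniform fields are those of Lee, Deb and Mukherjee [11] and of Lacker, Mukherjee and Yeung [12]. They assume high temperature or log-concavity, which makes the variational problem convex. The known failures of the NMFE in synchronization [13, 14] concern couplings of order $N^{-1/2}$, like those of the parity check code, and lie outside the class studied here.

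In this paper we determine the order of the worst-case loss for Ising priors with couplings $O(1/d)$ and bounded local fields, observed in Gaussian noise. We assume neither convexity nor regularity of the graph. We use instead the fact that the data were generated from the prior.

In §II we formulate the problem and show that, on average and up to a small error, the naive free energy grows quadratically away from the posterior mean. In §III we deduce the upper bound $d^{-2}$ and a bound on the convergence time. We then give two examples. The first shows that $d^{-2}$ is optimal even after tuning the hyper-parameters. The second shows that the approximation can fail completely at a signal-to-noise ratio of order $(\log d)/d$, and this order is also sharp.

## II. Model and Analysis

### A. Formulation of the image restoration

The original image $\xi\in\{-1,1\}^N$ has prior
$$P_s(\xi)\propto\exp\left(\tfrac12\,\xi\cdot K\xi+b\cdot\xi\right),$$
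where $K$ is symmetric with zero diagonal. For $B\ge1$ and $d\ge2$, let $\mathcal P(B,d)$ be the class of such priors, of any size $N$, with
$$|K_{ij}|\le B/d,\qquad |b_i|+\sum_j|K_{ij}|\le B .$$
These conditions give $\|K\|\le B$ and $\sum_jK_{ij}^2\le B^2/d$. The class contains the model with coupling $B/d$ on any graph of maximum degree $d$. The infinite range prior of [5] has $d=N$.

The receiver observes $\tau_i=\tau_0\xi_i+\tau\zeta_i$, where $\zeta$ is a standard Gaussian vector. We put $\gamma=\tau_0^2/\tau^2$ and rescale the data to
$$y=\gamma\xi+\sqrt\gamma\,\zeta .$$
The posterior is
$$P_y(\sigma)=e^{H(\sigma)}/Z,\qquad H(x)=\tfrac12\,x\cdot Kx+(b+y)\cdot x .$$
Write $\langle\cdot\rangle$ for its average, $m=\langle\sigma\rangle$ and $v_i=\operatorname{artanh}m_i$. Taking the odds of $\sigma_i$ shows that
$$v_i-y_i\ \text{ does not depend on }y_i,\qquad |v_i-y_i|\le B.\tag{1}$$

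A decoder $s=s(y)$ has overlap $M_o(s)=N^{-1}\sum_i\mathbb E\,\xi_i\operatorname{sgn}s_i$, with $\operatorname{sgn}0=1$. Its *loss* against the MPM estimate is
$$L(s)=M_o(m)-M_o(s)=\frac2N\sum_i\mathbb E\,|m_i|\,\mathbf 1\{\operatorname{sgn}s_i\ne\operatorname{sgn}m_i\}.\tag{2}$$

All functions of $y$ are assumed measurable. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Unless stated otherwise, the positive constants $c,C$ depend only on $B$ and $\gamma$.

### B. Naive mean field approximation

Let $S(x)$ be the entropy of a spin with mean $x$. The negative of the naive free energy is
$$F(x)=H(x)+\sum_iS(x_i),\qquad x\in[-1,1]^N .$$
We call a global maximizer $s$ of $F$ an *equilibrium*. The analog model of [4, 5] concentrates on these points as the number of spins per pixel tends to infinity. An equilibrium is interior and solves the NMFE
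$$s_i=\tanh\big((Ks)_i+b_i+y_i\big).\tag{3}$$

We expand $F$ about $m$. Put $r=\nabla F(m)=Km+b+y-v$ and
$$G(u)=F(m)+r\cdot u-F(m+u)=\sum_ik_i(u_i)-\tfrac12\,u\cdot Ku .\tag{4}$$
Here $k_i(0)=k_i'(0)=0$ and $k_i''(x)=1/(1-(m_i+x)^2)$, so $k_i(x)\ge x^2/2$.

#### 1. Fluctuations of the local field

Let $X_i=(K(\sigma-m))_i$ and $V_i=\langle X_i^2\rangle\le B^2$. The first part of the next lemma is a form of the familiar covariance bound for a Gaussian channel, as used in [8].

**Lemma 1.** We have $\mathbb EV_i\le B^2/(\gamma d)$, and $\|V_i\|_p\le C_p/d$ for every $p<\infty$. Moreover,
$$|r_i|\le CV_i,\qquad \sum_j|K_{ij}\operatorname{Cov}(\sigma_i,\sigma_j)|\le B\sqrt{V_i},$$
where the covariance is taken under $P_y$.

*Proof.* The pairs $(y,\sigma)$ and $(y,\xi)$ have the same law, and $\sqrt\gamma\,(m-\xi)=\zeta-\mathbb E[\zeta|y]$. Since $(K\zeta)_i$ is Gaussian with variance at most $B^2/d$, the moment bounds follow.

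Put $z=v_i+r_i$. Given the other spins, $\sigma_i$ has mean $\tanh(z+X_i)$. For $j\ne i$ this gives
$$|\operatorname{Cov}(\sigma_i,\sigma_j)|=|\operatorname{Cov}(\tanh(z+X_i),\sigma_j)|\le\sqrt{V_i}.$$

It also gives $1\pm m_i=\langle e^{\ell_\pm(z+X_i)}\rangle$, where $\ell_\pm=\log(1\pm\tanh)$. We have $|\ell_\pm'|\le2$, $-1\le\ell_\pm''\le0$, $\langle X_i\rangle=0$ and $|X_i|\le2B$. Hence
$$-V_i/2\le\log(1\pm m_i)-\ell_\pm(z)\le\log\langle e^{\ell_\pm'(z)X_i}\rangle\le CV_i .$$
Subtracting the two cases gives $|v_i-z|\le CV_i$. ∎

The next lemma shows that moving the local fields costs relative entropy.

**Lemma 2.** Let $\nu_y$ be a probability measure on $\{-1,1\}^N$ with mean $m+u$, and let $\mathcal D=\mathbb E\,\mathrm{KL}(\nu_y\|P_y)$. Then $\sqrt\gamma\,u=w+z$, where $w,z$ are functions of $y$ such that, for every $p\ge1$,
$$\|(Kw)_i\|_p\le2\|(K\zeta)_i\|_p,\qquad \mathbb E|z|^2\le2\mathcal D .$$

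*Proof.* Given $y$, draw $\sigma'$ from $\nu_y$ and set $\zeta'=(y-\gamma\sigma')/\sqrt\gamma$. The law of $(y,\sigma')$ has relative entropy $\mathcal D$ with respect to that of $(y,\xi)$. So the law of $\zeta'$ has relative entropy at most $\mathcal D$ with respect to the standard Gaussian law.

Talagrand's inequality [15] states that such a vector can be coupled to a standard Gaussian $\zeta''$ with $\mathbb E|\zeta'-\zeta''|^2\le2\mathcal D$. Since $\sqrt\gamma\,u=\mathbb E[\zeta|y]-\mathbb E[\zeta'|y]$, we may take $w=\mathbb E[\zeta|y]-\mathbb E[\zeta''|y]$ and $z=\mathbb E[\zeta''-\zeta'|y]$. ∎

#### 2. Quadratic growth of the free energy

The following estimate replaces convexity. The vector $u$ may depend on the data in any way.

**Lemma 3.** For every $u=u(y)$ with $m+u\in[-1,1]^N$,
$$\mathbb E\,G(u)\ge c\,\mathbb E|u|^2-CN/d^2 .\tag{5}$$

*Proof.* By enlarging $C$ we may assume that $d$ is large. Put $\lambda=d^{1/10}$.

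*Step 1: vectors without small entries.* Suppose that every nonzero entry of $u$ has modulus at least $\lambda^{-2}$. Its support $T$ then satisfies $|T|\le d^{2/5}|u|^2$.

Define $\nu_y$ by sampling from $P_y$ and replacing the spins in $T$ by independent spins with means $m_i+u_i$. Writing $\operatorname{Ent}$ for Shannon entropy,
$$\mathrm{KL}(\nu_y\|P_y)=\langle H\rangle-\mathbb E_{\nu_y}H+\operatorname{Ent}P_y-\operatorname{Ent}\nu_y .$$
By subadditivity, the entropy difference is at most $\sum_{i\in T}[S(m_i)-S(m_i+u_i)]$. The replacement removes exactly those off-diagonal covariances that involve a spin of $T$. By Lemma 1, the energy difference is therefore at most $H(m)-H(m+u)+B\sum_{i\in T}\sqrt{V_i}$. Using also $|r_iu_i|\le C\sqrt{V_i}$, we get
$$\mathrm{KL}(\nu_y\|P_y)\le G(u)+C\sum_{i\in T}\sqrt{V_i}.\tag{6}$$

With $w,z$ from Lemma 2, equation (4) gives
$$|u|^2\le2G(u)+u\cdot Ku\le2G(u)+C\sum_{i\in T}|(Kw)_i|+\frac12|u|^2+\frac{B^2}{2\gamma}|z|^2 .$$
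Put $W_i=\sqrt{V_i}+|(Kw)_i|$. Taking expectations and using (6),
$$\tfrac12\mathbb E|u|^2\le(2+B^2/\gamma)\,\mathbb EG(u)+C\,\mathbb E\sum_{i\in T}W_i .$$
Since $\|W_i\|_p\le C_pd^{-1/2}$ for all $p$, splitting at $W_i=d^{-9/20}$ gives
$$\mathbb E\sum_{i\in T}W_i\le d^{-1/20}\,\mathbb E|u|^2+CN/d^2 .$$
This proves (5) in the present case.

*Step 2: removal of negligible entries.* Call pixel $i$ *saturated* if $D_i:=1-m_i^2<\lambda^{-1/3}$. By (1), $D_i\ge e^{-2|y_i|-2B}$, so this has probability at most $C/d^2$. At an unsaturated pixel, for $|x|\le1/\lambda$, we have $|m_i+x|<1$ and
$$k_i(x)=\frac{x^2}{2D_i}+O(\lambda^{-1/3}x^2).\tag{7}$$

Given a general $u$, set to zero its entries at saturated pixels and its entries of modulus below $d^{-2}$. The removed part has expected $\ell^1$ norm at most $CN/d^2$. So $\mathbb E|u|^2$ and $\mathbb E\,u\cdot Ku$ change by $O(N/d^2)$, while $\sum_i k_i(u_i)$ does not increase. It suffices to treat the remaining vector, which we again call $u$.

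*Step 3: separation of scales.* We split $u$ by the size of its entries, a device familiar from spectral graph theory [16]. Let $a$ be uniform on $[0,1]$ and independent of $y$. For $l\in\mathbb Z$, let $u^{(l)}$ keep the entries with
$$\lambda^{a-l-1}<|u_i|\le\lambda^{a-l}.$$
Only a bounded set of indices $l$ can occur.

Two nonzero entries fall in different pieces with probability at most $\big|\log|u_i/u_j|\big|/\log\lambda$. Also $xx'|\log(x/x')|\le(x^2+x'^2)/2$ for $x,x'>0$. Averaging the cross terms in (4) over $a$ therefore gives
$$G(u)\ge\mathbb E_a\sum_lG(u^{(l)})-\frac{B|u|^2}{2\log\lambda}.\tag{8}$$

Fix $a$ and put $t_l=\max(1,\lambda^{l-a-1})$. The nonzero entries of $t_lu^{(l)}$ exceed $\lambda^{-2}$ in modulus. If $t_l>1$, they are also at most $1/\lambda$. Thus Step 1 applies to $t_lu^{(l)}$, and (7) gives
$$\mathbb EG(u^{(l)})\ge t_l^{-2}\,\mathbb EG(t_lu^{(l)})-C\lambda^{-1/3}\mathbb E|u^{(l)}|^2\ge c\,\mathbb E|u^{(l)}|^2-CN/d^2 .$$
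Sum over $l$ and insert in (8). For large $d$ the last term of (8) is absorbed. ∎

#### 3. From squared error to overlap

A small error changes the decision only at a nearly undecided pixel, where a wrong decision costs little. This is the margin principle of classification [17]. To use it without losing a power of $d$, we must show that such pixels do not cluster.

**Lemma 4.** For every set $I$ of pixels and every $0<\delta\le8B+1$,
$$\mathbb P(|v_i|\le\delta\text{ for all }i\in I)\le(C_0\delta)^{|I|},$$
where $C_0=C_0(B,\gamma)$. This remains true if $\xi$ has an arbitrary law, with $v$ still computed from $P_y$.

*Proof.* Fix the data outside $I$. The conditional density of $y_I$ is at most $(2\pi\gamma)^{-|I|/2}$. The map $y_I\mapsto m_I$ is the gradient of the strictly convex function $\log Z$. It is therefore injective, with Jacobian matrix $\operatorname{Cov}(\sigma_I)$.

The determinant of this matrix is a product of residual variances of successive linear regressions. The factor for $i$ is at least the mean conditional variance of $\sigma_i$ given all other spins, hence at least $\operatorname{sech}^2(|y_i|+B)$. On the event in question, $|y_i|\le\delta+B$ and $m_I\in[-\delta,\delta]^I$. A change of variables finishes the proof. ∎

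**Lemma 5.** For every $u=u(y)\in[-2,2]^N$,
$$\mathbb E\sum_i|v_i|\,\mathbf 1\{|v_i|\le|r_i|+|(Ku)_i|\}\le C\big(\mathbb E|u|^2+N/d^2\big).$$

*Proof.* First consider the pixels with $|v_i|\le2|r_i|$. Let $V_i^\circ$ be the value of $V_i$ when $y_i$ is replaced by $0$. This replacement changes posterior probabilities, and hence variances, by a factor of at most $e^{2|y_i|}$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E(V_i^\circ)^2\le C/d^2$.

At these pixels $|y_i|\le C$, so $|v_i|\le CV_i^\circ$. By (1), $v_i$ has bounded density given the other data. Integrating over $y_i$ bounds the contribution of pixel $i$ by $C\,\mathbb E(V_i^\circ)^2\le C/d^2$.

The remaining pixels in the sum have $\sum_j|K_{ij}u_j|\ge|v_i|/2$. Terms with $|u_j|<|v_i|/(4B)$ contribute at most $|v_i|/4$ to the left side. Hence
$$|v_i|\le4\sum_j|K_{ij}u_j|\,\mathbf 1\{|v_i|\le4B|u_j|\}.$$
Summing over $i$ bounds the total by
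$$4\sum_j|u_j|\,\Lambda_j(4B|u_j|),\qquad \Lambda_j(\delta)=\sum_i|K_{ij}|\,\mathbf 1\{|v_i|\le\delta\}.\tag{9}$$

Let $l\ge1$ be an integer with $l/d\le8B+1$. Expanding the product over $i$ and using Lemma 4,
$$\mathbb E\,e^{d\Lambda_j(l/d)/B}\le\prod_i\Big(1+\frac{C_0l}{d}\big(e^{d|K_{ij}|/B}-1\big)\Big)\le e^{2C_0l}.$$
Thus $R_j=\max_l\big(\Lambda_j(l/d)-(2C_0+1)Bl/d\big)_+$ satisfies $\mathbb Ee^{dR_j/B}\le1+\sum_le^{-l}$, and so $\mathbb ER_j^2\le C/d^2$. By monotonicity, $\Lambda_j(\delta)\le C(\delta+1/d)+R_j$ for all $\delta\le8B$. Hence (9) is at most $C\sum_j(u_j^2+d^{-2}+R_j^2)$. ∎

## III. Results

### A. Upper bound at a fixed noise level

**Theorem 1.** For every prior in $\mathcal P(B,d)$ and every equilibrium $s$,
$$\frac1N\mathbb E|s-m|^2\le\frac C{d^2},\qquad L(s)\le\frac C{d^2},$$
where $C$ depends only on $B$ and $\gamma$.

*Proof.* Put $u=s-m$. Since $F(s)\ge F(m)$, we have $G(u)\le r\cdot u$. Lemma 1 gives $\mathbb E|r|^2\le CN/d^2$. By Lemma 3,
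$$c\,\mathbb E|u|^2\le(CN/d^2)^{1/2}(\mathbb E|u|^2)^{1/2}+CN/d^2,$$
which proves the first bound.

By (3), $\operatorname{artanh}s_i=v_i+r_i+(Ku)_i$. If $s_i$ and $m_i$ have different signs, then $|v_i|\le|r_i|+|(Ku)_i|$. Since $|m_i|\le|v_i|$, the second bound follows from (2) and Lemma 5. ∎

The case $d=N$ is the equivalence found in [5], now with a rate. For a planar image with interaction range $R$ and couplings $O(R^{-2})$, the loss is $O(R^{-4})$ at every fixed temperature.

### B. Convergence speed

For ferromagnetic priors one need not find the global optimum. Let $\Pi_i$ be the projection onto the interval with center $(Ky)_i/\gamma$ and half-width $\delta=d^{-1/3}$. We modify the synchronous dynamics of [5] by clipping the interaction field:
$$s^0=0,\qquad s_i^{t+1}=\tanh\Big(\Pi_i\big((Ks^t)_i\big)+b_i+y_i\Big).$$

**Theorem 2.** For every prior in $\mathcal P(B,d)$ with all $K_{ij}\ge0$, and every $t\ge1$,
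$$\frac1N\mathbb E|s^t-m|^2+L(s^t)\le C\big(e^{-ct}+d^{-2}\big).$$

*Proof.* We may assume that $d$ is large. Call $i$ *good* if it is unsaturated, $|r_i|\le\delta$, and $(Km)_i$ lies in the clipping interval. Since $y/\gamma-m=\mathbb E[\zeta|y]/\sqrt\gamma$, the moment bounds above show that a pixel is bad with probability at most $C/d^2$. At a good pixel,
$$|\operatorname{artanh}s_i^{t+1}-v_i|\le\min\big\{3\delta,\ |r_i|+|(K(s^t-m))_i|\big\}.\tag{10}$$

Let $a_i^t=|s_i^t-m_i|$ at good pixels and $a_i^t=0$ elsewhere. Then $a_i^t\le3\delta$ for $t\ge1$. Since $\operatorname{sech}^2(v_i+x)\le e^{2|x|}D_i$,
$$a_i^{t+1}\le e^{6\delta}D_i\big((Ka^t)_i+\tilde r_i\big),\qquad \tilde r_i=|r_i|+2\sum_{j\text{ bad}}K_{ij}.\tag{11}$$
Here $\mathbb E|\tilde r|^2\le CN/d^2$. Put $\mathcal E_t=\mathbb E\sum_i(a_i^t)^2/D_i$. Squaring (11) gives
$$\mathcal E_{t+1}\le C\big(\mathbb E|a^t|^2+N/d^2\big).\tag{12}$$

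For $w$ supported on good pixels with $|w_i|\le6\delta$, equations (5) and (7) give
$$\mathbb E\,w\cdot Kw\le\mathbb E\sum_iw_i^2/D_i-c\,\mathbb E|w|^2+CN/d^2 .$$
For $t\ge1$, apply this to the vectors $w^\pm_i=|a_i^{t+1}\pm a_i^t|$. Because $K_{ij}\ge0$, we have $4a^{t+1}\cdot Ka^t\le w^+\cdot Kw^++w^-\cdot Kw^-$. Therefore
$$\mathbb E\,a^{t+1}\cdot Ka^t\le\tfrac12(\mathcal E_t+\mathcal E_{t+1})-\tfrac c2\,\mathbb E\big(|a^t|^2+|a^{t+1}|^2\big)+CN/d^2 .$$

Now multiply (11) by $a_i^{t+1}/D_i$, sum, and take expectations. The negative term above absorbs the contributions of $e^{6\delta}-1$ and of $a^{t+1}\cdot\tilde r$, up to $CN/d^2$. This leaves
$$\mathcal E_{t+1}\le\mathcal E_t-c\,\mathbb E|a^t|^2+CN/d^2 .$$
By (12), $(1+c)\mathcal E_{t+1}\le\mathcal E_t+CN/d^2$ and $\mathcal E_1\le CN$. Iterating gives the bound on the squared error. The bound on the loss follows from (10) and Lemma 5, since bad pixels contribute $O(d^{-2})$. ∎

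### C. Lower bound with tuned hyper-parameters

Fix $\beta>1$ and $\gamma>0$. Let the image consist of two independent blocks, of sizes $n=d$ and $n=2d$. Each has the infinite range prior $K_{ij}=\beta/n$, $b=0$, so the whole prior lies in $\mathcal P(\beta,d)$. In each block the decoder solves
$$s_i=\tanh\Big(\kappa\Big[y_i+\frac\alpha n\sum_{j\ne i}s_j\Big]\Big).\tag{13}$$
In the notation of [5], $\beta_m=\kappa\alpha$ and $h\tau_i=\kappa y_i$.

**Theorem 3.** There are $c>0$ and $d_0$, depending only on $\beta$ and $\gamma$, with the following property. For $d\ge d_0$, for all nonrandom $\kappa>0$ and $\alpha\ge0$ shared by the two blocks, and for every choice $s(y)$ of a solution of (13),
$$L(s)\ge c/d^2 .$$

The reason is that the missing Onsager reaction [18] shifts the decision threshold by an amount proportional to $1/n$. One setting of the hyper-parameters cannot cancel the shift in both blocks.

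*Proof.* Suppose that $d^2L(s)\to0$ along some sequence of decoders with $d\to\infty$. We pass to subsequences freely. It suffices to find one block and an event of probability bounded below on which every solution disagrees in sign with some $m_i$ of modulus at least $c/n$.

*Step 1: reduction to independent data.* Draw $\phi$ with density proportional to $e^{-n\phi^2/2\beta}\cosh^n\phi$, and then draw independent pixels with mean $\tanh\phi$. This generates the prior of a block. Given $\phi$, the $y_i$ are independent with density
$$p_\phi(y)=\text{const}\cdot e^{-y^2/2\gamma}\cosh(y+\phi)/\cosh\phi .$$

Let $\theta_0>0$ solve $\theta_0=\beta\tanh\theta_0$. By Laplace's method, $|\phi-\theta_0|\le n^{-1/2}$ with probability bounded below. For such $\phi$ we have $\int p_{\theta_0}^2/p_\phi\le1+C/n$. The Cauchy–Schwarz inequality then gives $p_\phi^{\otimes n}(E)\ge c\,p_{\theta_0}^{\otimes n}(E)^2$ for every event $E$. We may therefore take the $y_i$ to be independent with density $p_{\theta_0}$.

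Write
$$A_t[g]=\frac1n\sum_jg(y_j+t),\qquad \mu[g]=\mathbb E\,g(y_1+\theta_0),\qquad \tilde A=A_{\theta_0}-\mu .$$
We have $\mu[\tanh]=\tanh\theta_0$. By Jensen's inequality,
$$0<\rho:=\beta\mu[\operatorname{sech}^2]\le\beta\operatorname{sech}^2\theta_0<1 .$$
The density of $y_1+\theta_0$ is larger at $x$ than at $-x$ for $x>0$. In particular $\omega:=\mu[\tanh\cdot\operatorname{sech}^2]>0$.

*Step 2: the MPM threshold.* The posterior density of $\phi$ is proportional to $e^{-nU_n(\phi)}$, where $U_n(\phi)=\phi^2/2\beta-A_\phi[\log\cosh]$. Together with its derivatives, $U_n$ converges in probability, uniformly on compact sets, to
$$\phi^2/2\beta-\log\cosh\phi+\mathrm{KL}(p_{\theta_0}\|p_\phi)+\text{const}.$$
This limit has its unique minimum at $\theta_0$, with second derivative $(1-\rho)/\beta$. The bound $|U_n'-\phi/\beta|\le1$ controls the tails. With $\theta_*=\langle\phi\rangle$, Laplace's method gives
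$$\theta_*=\theta_0+o_P(1),\qquad n\operatorname{Var}\phi=\frac\beta{1-\rho}+o_P(1),\qquad\langle|\phi-\theta_*|^3\rangle=O_P(n^{-3/2}).$$

Expanding $m_i=\langle\tanh(y_i+\phi)\rangle$, we obtain uniformly in $i$
$$m_i=\tanh(y_i+\theta_*)\big[1-\operatorname{sech}^2(y_i+\theta_*)\operatorname{Var}\phi\big]+O_P(n^{-3/2}).\tag{14}$$
The identity $\langle U_n'\rangle=0$ says that $\theta_*=(\beta/n)\sum_im_i$. Hence
$$\theta_*=\beta A_{\theta_*}[\tanh]-\frac{\beta^2\omega}{(1-\rho)n}+o_P(1/n),\tag{15}$$
and expansion about $\theta_0$ gives
$$\theta_*-\theta_0=\frac\beta{1-\rho}\tilde A[\tanh]+O_P(1/n).\tag{16}$$

*Step 3: the NMFE threshold.* Let $f(x)=\alpha\tanh(\kappa x)$, and define $g$ by $g(x)=f(x-g(x)/n)$. For $\alpha>0$, $g$ is the inverse of $w\mapsto f^{-1}(w)+w/n$. It is therefore odd, increasing, and concave on $[0,\infty)$. For any solution of (13), the number $\theta=(\alpha/n)\sum_js_j$ satisfies
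$$\theta=A_\theta[g],\qquad\operatorname{sgn}s_i=\operatorname{sgn}(y_i+\theta).\tag{17}$$

Call the solution *close* if $|\theta-\theta_*|\le n^{-2/3}$. With probability tending to one, every subinterval of $[-\theta_0-1,-\theta_0+1]$ of length $n^{-2/3}/2$ contains some $y_i$. By (14), every solution that is not close then disagrees in sign with some $m_i$ of modulus at least $1/n$.

We are thus done unless close solutions exist with probability bounded below. Assume that they do. This forces $\alpha>0$, and only close solutions remain to be considered.

*Step 4: the hyper-parameters tend to the true ones.* Put $a=1/g(1)$ and $\hat g=ag$. Concavity gives $|\hat g(x)|\le1+|x|$ and $\hat g'(x)\le1+1/|x|$. Along a subsequence, $\hat g$ converges pointwise to an odd nondecreasing function $g_\infty$, continuous off $0$, with $g_\infty(1)=1$.

For fixed $z$, Chebyshev's inequality and dominated convergence give
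$$\sqrt n\,\big(A_{\theta_0+z/\sqrt n}[\hat g]-A_{\theta_0}[\hat g]\big)\to a'z$$
in probability, where $a'$ is the derivative of $t\mapsto\mathbb E g_\infty(y_1+t)$ at $\theta_0$. The left side is monotone in $z$, so the convergence is uniform on compact sets.

A close solution satisfies $a\theta=A_\theta[\hat g]$ and $\theta-\theta_0=O_P(n^{-1/2})$. It follows that $a\to a_\infty=\mu[g_\infty]/\theta_0>0$. With (16), it also follows that whenever a close solution exists,
$$\sqrt n\,(a\theta_0-\mu[\hat g])=\sqrt n\,\tilde A\Big[g_\infty-\frac{\beta(a_\infty-a')}{1-\rho}\tanh\Big]+o_P(1).$$
The left side is nonrandom, and the right side has a Gaussian limit. Since the equality holds with probability bounded below, this limit has variance zero. By oddness, $g_\infty$ is a multiple of $\tanh$.

As $\mu[g_\infty/a_\infty]=\theta_0$, we conclude that $g\to\beta\tanh$ pointwise. By monotonicity, $f$ has the same limit. Thus $\kappa\to1$ and $\alpha\to\beta$.

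*Step 5: the shift cannot vanish in both blocks.* Put $e=f-\beta\tanh$. This function and its first two derivatives tend to zero uniformly. Also $g=f-ff'/n+O(n^{-2})$ and $g'\to\beta\operatorname{sech}^2$, both uniformly. Subtracting (15) from (17) gives, for every close solution,
$$(1-\rho+o_P(1))(\theta-\theta_*)=A_{\theta_*}[e]+\frac\Omega n+o_P(1/n),\qquad\Omega=\frac{\beta^2\omega\rho}{1-\rho}>0 .$$
By (16) and Taylor's formula,
$$A_{\theta_*}[e]=\mu[e]+\tilde A\Big[e+\frac{\beta\mu[e']}{1-\rho}\tanh\Big]+o_P(1/n).$$
Hence there is a nonrandom function $\psi$, with $\mathbb E\psi(y_1)=0$ and $\sup|\psi|\to0$, such that
$$(1-\rho+o_P(1))\,n(\theta-\theta_*)=\Omega+n\mu[e]+\sum_j\psi(y_j)+o_P(1).\tag{18}$$

The number $\mu[e]$ is the same for both blocks, and $2(\Omega+d\mu[e])-(\Omega+2d\mu[e])=\Omega$. So $|\Omega+n\mu[e]|\ge\Omega/3$ in one of them. Suppose that the sign is positive; the negative case is the same with signs reversed. Define
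$$E_i=\Big\{\sum_{j\ne i}\psi(y_j)\ge-\frac\Omega{12}\Big\}\cap\Big\{-\frac\Omega{8n}\le v_i\le-\frac\Omega{16n}\Big\}.$$
The first event has probability at least $1/2-o(1)$. This follows from Chebyshev's inequality if the variance of the sum tends to zero, and from the central limit theorem if it stays bounded below.

By (1), integration over $y_i$ now gives $\mathbb P(E_i)\ge c/n$. Lemma 4 gives $\mathbb P(E_i)\le C/n$ and $\mathbb P(E_i\cap E_j)\le C/n^2$ for $i\ne j$. By the second moment inequality, $\mathbb P(\bigcup_iE_i)\ge c$.

Discard a single event of probability $o(1)$ on which the error estimates fail. On $E_i$, equation (18) gives $n(\theta-\theta_*)\ge\Omega/5$ for every close solution, while (14) gives $n(y_i+\theta_*)\ge-\Omega/8-o(1)$. Thus $s_i>0$, although $m_i\le-c/n$. This is the required event. ∎

Theorems 1 and 3 show that, for every $B>1$ and $\gamma>0$, the worst-case loss over $\mathcal P(B,d)$ has exact order $d^{-2}$, with or without this tuning.

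### D. Weak signal

We now let $\gamma$ decrease with $d$ and return to the true hyper-parameters. By Lemma 1, the local fields stop fluctuating as soon as $\gamma d\to\infty$. One might expect this to suffice for the equilibrium to be accurate. In fact an extra logarithm is needed. In this subsection the constants do not depend on $\gamma$.

**Theorem 4.**

(a) For every prior in $\mathcal P(B,d)$, every $\gamma>0$ and every equilibrium $s$,
$$L(s)\le C_B\sqrt{\frac{\log d}{\gamma d}} .$$

(b) For every $\eta>0$ there are $B$ and $c>0$ with the following property. For every large $d$ there is a prior in $\mathcal P(B,d)$, with all $K_{ij}\ge0$, such that for $0<\gamma\le c(\log d)/d$ and every equilibrium $s$,
$$M_o(m)\ge1-\eta,\qquad M_o(s)\le-1+\eta .$$

*Proof of (a).* We need the auxiliary estimate
$$\log Z-\max F\le C(N/d)\log d,\tag{19}$$
for which we claim no novelty. Its proof splits off the large eigenvalues, as in [6, 19], and uses the Hanson–Wright inequality [20] in the following form. There are absolute constants $\epsilon_0,C$ such that
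$$\log\mathbb Ee^{X\cdot AX/2}\le\tfrac12\mathbb E\,X\cdot AX+C\operatorname{Tr}A^2$$
whenever $A$ is symmetric, $\|A\|\le\epsilon_0$, and $X$ has independent centered entries in $[-2,2]$.

Let $K_+$ and $K_0$ be the spectral parts of $K$ in $(\epsilon_0,\infty)$ and $[-\epsilon_0,\epsilon_0]$. Since $\operatorname{Tr}K^2\le B^2N/d$, the rank of $K_+$ and the trace norm of $K-K_0$ are $O(N/d)$. As $K$ has zero diagonal, $\sum_i|(K_0)_{ii}|=O(N/d)$ too.

Take a $\sqrt{N/d}$-net of the ball of radius $\sqrt N$ in the range of $K_+$, with at most $d^{CN/d}$ points. For each point $z$, put $H_z(x)=H(x)-\frac12(x-z)\cdot K_+(x-z)$. Then
$$Z\le e^{BN/2d}\sum_z\sum_\sigma e^{H_z(\sigma)} .$$
Let $x$ maximize $H_z(x)+\sum_iS(x_i)$, and let $\mathbb E_x$ refer to independent spins with mean $x$. Stationarity gives
$$\sum_\sigma e^{H_z(\sigma)}=e^{H_z(x)+\sum_iS(x_i)}\,\mathbb E_xe^{(\sigma-x)\cdot(K-K_+)(\sigma-x)/2}\le e^{\max F+CN/d}.$$
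Here we used $H_z\le H$ and $K-K_+\preceq K_0$. This proves (19).

The left side of (19) is the relative entropy, with respect to $P_y$, of the product measure with mean $s$. Lemma 2 therefore gives $\mathbb E|K(s-m)|^2\le CN(\log d)/(\gamma d)$. By (3) and the proof of Lemma 1,
$$|s_i-m_i|\le|(K(s-m))_i|+\sqrt{V_i}.$$
Finally, (2) gives $L(s)\le(2/N)\sum_i\mathbb E|s_i-m_i|$, and the claim follows. ∎

*Proof of (b).* We build two competing phases and let critical fluctuations decide between them, as in order by disorder [21].

*The prior.* Fix a large $\beta$ and a small rational $\epsilon>0$. Constants may depend on both. Let $x_0$ be the positive maximizer of $\beta x^2/2+S(x)$, and put $J=d^{-1/2}$.

The image has a *core* of $n$ pixels and $\epsilon n/d$ *cells* of $d$ pixels each, with $n$ sufficiently large in terms of $d$. The couplings are $\beta/n$ inside the core, $1/d$ inside a cell, and $J/n$ between a core pixel and a cell pixel. The field is $-Jx_0$ on the cells and $b_0=O(J)$ on the core, where $b_0$ is chosen below. For large $d$ this prior lies in $\mathcal P(\beta+3,d)$.

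Let $X$ and $Y_l$ be the means of the core and of cell $l$. Up to a constant, the logarithm of the prior is
$$n\big(\beta X^2/2+b_0X\big)+d\sum_l\big(Y_l^2/2+J(X-x_0)Y_l\big).\tag{20}$$

*One cell.* Define the exact and naive pressures
$$p(t)=\frac1d\log\sum_{\sigma\in\{\pm1\}^d}e^{d(Y^2/2+tY)},\qquad q(t)=\max_{|Y|\le1}\big(Y^2/2+tY+S(Y)\big),$$
where $Y$ in the sum is the mean of $\sigma$. Both are $1$-Lipschitz. With $W(\phi)=\log(2\cosh\phi)-(\phi-t)^2/2$,
$$e^{dp(t)}=\sqrt{d/2\pi}\int e^{dW(\phi)}\,\mathrm d\phi,\qquad q(t)=\max W,\qquad W''=-\tanh^2\phi .$$

At $t=0$ we have $W\ge q(0)-\phi^4/12$. With the Lipschitz property, this gives
$$d\,(p(t)-q(t))\ge\tfrac14\log d-C\qquad\text{for }t=O(1/d).\tag{21}$$
For $x_0J\le|t|\le2J$, the maximizer of $W$ has modulus of order $d^{-1/6}$. So $dW$ falls by at least a constant within distance $d^{-1/3}$ on either side. By concavity the integral is at most $Cd^{-1/3}e^{dq(t)}$, and
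$$d\,(p(t)-q(t))\le\tfrac16\log d+C\qquad\text{for }x_0J\le|t|\le2J.\tag{22}$$

*The two phases.* Put
$$\Phi_p(X)=\beta X^2/2+S(X)+b_0X+\epsilon\,p\big(J(X-x_0)\big),$$
and define $\Phi_q$ in the same way. By continuity we can choose $b_0=O(J)$ so that
$$\max_{X\ge0}\Phi_q=\max_{X\le0}\Phi_q-\Delta,\qquad\Delta=\frac{\epsilon\log d}{24d}.\tag{23}$$
The last two terms of $\Phi_p$ and $\Phi_q$ are $O(J)$-Lipschitz. So the maximizers on each half-interval are $\pm x_0+O(J)$. Thus (21) applies at a positive maximizer, while (22) applies for all $X\le0$. For large $d$,
$$\max_{X\ge0}\Phi_p-\max_{X\le0}\Phi_p\ge-\Delta+2\Delta-C/d>0 .$$

The prior weight of a core mean $X$ is $e^{n\Phi_p(X)+O(\log n)}$. As $n\to\infty$, the core mean of $\xi$ therefore concentrates within $O(J)$ of $x_0$. The constant image $+1$ has overlap at least $x_0-2\epsilon-o(1)$, and so does the MPM estimate.

*The equilibrium.* Given $x\in[-1,1]^N$, let $\bar x$ replace each entry by the mean of its group, which is the core or a cell. Since $S''\le-1$,
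$$\sum_iS(x_i)+y\cdot x\le\sum_iS(\bar x_i)+y\cdot\bar x+\tfrac12|y|^2 .$$
The diagonal terms included in (20) amount to $O(N/d)$. Put
$$R=\tfrac12|y|^2+\sum_{\text{groups}}\Big|\sum_{i\in\text{group}}y_i\Big|+CN/d .$$
Then $F(x)\le n\Phi_q(X)+R$ for every $x$ with core mean $X$. Vectors that are constant on groups give $\max F\ge n\max\Phi_q-R$.

For $\gamma\le1$ we have $\mathbb ER\le CN(\gamma+1/d)$. If $c$ is small and $d$ is large, Markov's inequality gives $2R<n\Delta$ with probability at least $1-\epsilon$. On this event the core mean of every equilibrium satisfies $\Phi_q(X)>\max\Phi_q-\Delta$. By (23), $X<0$, and hence $X=-x_0+o(1)$.

The fraction of core pixels with $s_i\ge0$ is then at most $1+X=1-x_0+o(1)$. The expected fraction with $\xi_i=-1$ is $(1-x_0)/2+o(1)$. Consequently
$$M_o(s)\le-1+3(1-x_0)+4\epsilon+o(1).$$
Since $x_0\to1$ as $\beta\to\infty$, suitable $\beta$ and $\epsilon$ give the claim. ∎

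## IV. Discussion

For Gaussian noise without a parity check code, the equivalence of analog and MPM decoding found in [5] extends to every prior in $\mathcal P(B,d)$ as $d\to\infty$. It has two sharp limits. At a fixed noise level the worst-case loss has order $d^{-2}$, and tuning the two global hyper-parameters does not improve this order. For weak signals, the equilibrium is reliable for all priors in the class when $\gamma\gg(\log d)/d$. For suitable $B$, it can reverse the image below a constant multiple of that value.

The constants depend on the temperature and, in Theorems 1–3, on the noise level. They are too large to say anything about the nearest neighbor lattice, where $d=4$. The lower bounds are worst-case statements, and particular priors may do better. Theorem 3 does not cover hyper-parameters fitted to each block or to each observed image. Theorem 4(b) concerns the global optimum at the true hyper-parameters, not every solution of the NMFE.

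Two questions remain open. One is whether the clipping in Theorem 2 can be removed when the iteration starts from the observed image. The other is the correct exponent for bit-flip noise, where the density argument of Lemma 4 is not available.
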